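# Invariant Prediction Without Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant prediction selects the features given which an outcome has the same distribution in every environment. In practice this distribution usually changes, and the most nearly invariant features need not be the causal ones. We replace invariance by *autonomy*: the outcome's mechanism may change across environments, provided it changes separately from the rest of the distribution. For a binary outcome, we prove that overlap and a varying baseline make the causal features the unique smallest autonomous set. The theorem needs no faithfulness, no genericity, no parametric form and no model of the features, which may include effects of the outcome and may share hidden causes. We give versions for general outcomes and for linear Gaussian models. We then determine how many environments recovery requires. With $d$ binary features and fixed sparsity and margins, $\exp\{\Theta(\kappa^2)\}\log d$ environments are necessary and sufficient, where $\kappa$ is the range of the heterogeneity divided by the size of the outcome's baseline shifts. The required sample size per environment does not depend on $d$.

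*Keywords:* Causal Discovery; Feature Selection; Independent Mechanisms; Invariant Prediction; Minimax Rates.

## 1 Introduction

A central reason to collect data in several environments is to learn which variables drive an outcome. Invariant prediction (Peters et al., 2016) does this by finding features $x^z$ for which $p_e(y\mid x^z)$ does not depend on the environment $e$. Wu et al. (2025) turn this idea into a generative model, Bayesian Invariant Prediction (BIP). They prove that its posterior finds the invariant set when one exists and is unique.

Exact invariance is a strong requirement. In a multi-site clinical study, patients with the same risk factors fare better at some hospitals than at others. Then no set of features need be invariant. Wu et al. (2025, §3.2) show that BIP concentrates on the minimizer of
$$\mu(z)=\mathbb E\,\mathrm{KL}\big[p_e(y\mid x^z)\,\|\,g(y\mid x^z)\big]=I(y;e\mid x^z),$$
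where $g$ is the conditional pooled over environments.

This minimizer can be wrong in the simplest case. Let $x$ be a fair coin in every environment, and let $p_e(y=1\mid x)=\frac14+\frac x2+b_e$ with $b_e=\pm\frac18$. Then $\mu(\{1\})=\mu(\emptyset)+I(x;e\mid y)>\mu(\emptyset)$, so BIP discards the only cause.

In this paper, we show that the causes can still be recovered. We assume that the outcome's mechanism is *autonomous*: the mechanism of one environment can be combined with the rest of another, and the result is again a possible environment. In a hierarchical model, this says that the mechanism is a random effect, independent of the rest of the environment.

Why should autonomy identify anything? Suppose a set $z$ omits a cause. Exchanging $p(y\mid x^z)$ between environments leaves certain density ratios unchanged. In an environment where these ratios are extreme, they determine the true mechanism. But the exchange also raises or lowers the outcome's baseline, which moves the true mechanism. So $z$ cannot be autonomous.

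Our contributions are the following.

1. We prove that a varying, autonomous mechanism identifies the causal features among all $2^d$ candidate sets (Theorems 1 and 2).
2. We give a procedure that recovers them, uniformly over a nonparametric class, from $O(\log d)$ environments of bounded size (Theorem 3). This yields posterior consistency for a hierarchical version of BIP. It also yields recovery of a whole causal graph without faithfulness.
3. We prove a lower bound on the number of environments that matches up to constants in the exponent (Theorem 4).

Section 2 defines the model and the procedure. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material.

### 1.1 Related works

Several methods relax invariance in structured ways. Peters et al. (2016, §6.2) allow interventions on the outcome in a few environments. Christiansen and Peters (2020) allow switching among a few regressions, and Du and Xiang (2022) study linear models with an intervened response. Madaleno et al. (2025) fit random coefficients, but still select the invariant ones. Schur et al. (2026) use changes in the outcome mechanism to estimate a causal effect that is itself invariant. Recent results on identifying graphs rely on invariant mechanisms (Montagna and Locatello, 2026) or on hard interventions (Mazaheri et al., 2026).

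The closest line of work uses independent changes of mechanisms (Ghassami et al., 2018; Huang et al., 2020; Guo et al., 2023; Reizinger et al., 2025). There, all mechanisms of a graph vary independently. That a wrong factorization has *dependent* factors is taken as a faithfulness assumption or as a generic property. We prove this dependence, and we assume independence for one mechanism only. Our bound on the dependence is uniform, whereas faithfulness alone does not give uniform consistency (Robins et al., 2003).

Some condition is needed. Under Dirichlet and normal–Wishart laws, the factors are independent in every ordering, and Geiger and Heckerman (1997, 2002) characterize these laws by such properties. They play the role that Gaussian noise plays in linear causal discovery (Shimizu et al., 2006), and our lower bound is built from them.

Autonomy is a form of variation independence (Barndorff-Nielsen, 1978; Dawid and Lauritzen, 1993). Our use of extreme points is related to arguments for $L$-projections (Cunningham, 1960), for discrete additive noise (Peters et al., 2011) and for independent supports (Wang and Jordan, 2021).

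## 2 Autonomous Prediction

### 2.1 Multi-environment data and the autonomy assumption

Each environment $e\in\mathcal E$ has a density $p_e(x,y)$, with $x=(x^{(1)},\dots,x^{(d)})$. Densities are taken with respect to a product measure $\nu$. They are strictly positive and have finite marginals. We write $\mathcal P=\{p_e:e\in\mathcal E\}$. A selector $z$ is a subset of $\{1,\dots,d\}$, and $x^z$ and $x^{-z}$ are the selected and remaining features.

BIP inserts the pooled conditional into each environment. We insert the conditional of another environment instead.

**Definition 1 (Transplant).** For densities $p,q$ and a selector $z$, let
$$T_z(p,q)=p(x^z)\,q(y\mid x^z)\,p(x^{-z}\mid x^z,y)=p(x,y)\,\frac{q(y\mid x^z)}{p(y\mid x^z)}.$$
The selector $z$ is *autonomous* if $T_z(p,q)\in\mathcal P$ for all $p,q\in\mathcal P$.

Every invariant selector is autonomous, since then $T_z(p,q)=p$.

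**Assumption 1 (Autonomy).** A selector $z^*$ is autonomous. For each $j\in z^*$, some $p_e(y\mid x^{z^*})$ depends on $x^{(j)}$.

We call $g_e=p_e(y\mid x^{z^*})$ the *mechanism* and $p_e/g_e$ the *remainder*. In an acyclic causal model, Assumption 1 holds for the parents of $y$ if $y$ has no hidden parent and its mechanism can be set separately from the others. The features may have hidden common causes, and their mechanisms may change together in any way.

### 2.2 A hierarchical model

With random environments, the corresponding model is the following. For $e=1,\dots,E$:

1. Draw a mechanism $g_e(y\mid x^{z^*})$.
2. Independently, draw a remainder $p_e(x^{z^*})\,p_e(x^{-z^*}\mid x^{z^*},y)$.
3. Draw $n$ observations from their product $p_e$.

Let $\Pi$ be the law of $p_e$. If $p,q\sim\Pi$ are independent, then $T_{z^*}(p,q)\sim\Pi$. For finite spaces and for Gaussian densities, $T_{z^*}$ is continuous, so $z^*$ is autonomous on the support of $\Pi$.

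### 2.3 Selection by transplanting

For binary features and a binary outcome, we test autonomy with three-dimensional statistics. Fix a sparsity bound $s$ and a candidate $z$.

A *probe* consists of a selector $v$ with $|v|\le s$, an index $j\in v\setminus z$, and a configuration $x$ of the features in $w=z\cup v$. Let $x'$ be $x$ with coordinate $j$ flipped. For a table $r$ on $(x^w,y)$, define
$$W(r)=\Big(\log\frac{r(x,0)}{r(x',0)},\ \log\frac{r(x,1)}{r(x',1)},\ r(y=1\mid x^v)\Big).$$
Transplanting commutes with marginalizing to $(x^w,y)$, so only these small tables are needed. Let $\hat p_e$ be the empirical table. We set $W=0$ if a table entering it has an empty cell. Let $I(c,t)\subset\mathbb R^3$ be the cube with center $c$ and half-width $t$.

**Algorithm 1.** Input: the data, $s$, a resolution $\epsilon$ and a margin $m$.

1. Let $N=\lfloor E/2\rfloor$. For each $z$ with $|z|\le s$ and each probe, compute
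$$\Gamma=\sup_{c}\frac1N\sum_{k=1}^N\Big[\mathbf 1\{W(T_z(\hat p_{2k-1},\hat p_{2k}))\in I(c,2\epsilon)\}-\mathbf 1\{W(\hat p_{2k-1})\in I(c,4\epsilon)\}\Big].$$
2. Accept $z$ if $\Gamma\le m/2$ for all of its probes.
3. Return a smallest accepted selector $\hat z$, or $\emptyset$ if none is accepted.

The running time is $O(d)^{2s}\,\mathrm{poly}(n,E)$.

## 3 Theory

Section 3.1 shows that $\mathcal P$ determines $z^*$. Section 3.2 determines how much data is needed.

### 3.1 Main results

First let $y\in\{0,1\}$. The features may take values in arbitrary spaces.

**Assumption 2 (Overlap).** There is $K<\infty$ such that $p_e(x,y)\le K\,p_e(x',y)$ for all $e$, all $y$, and all $x,x'$ that agree outside $z^*$.

**Assumption 3 (Varying baseline).** There are environments $e_1,e_2$ and $\delta>0$ such that, for all $x$,
$$g_{e_2}(1\mid x^{z^*})\ge g_{e_1}(1\mid x^{z^*})+\delta\qquad\text{and}\qquad \delta\le p_{e_1}(1\mid x)\le1-\delta .$$

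For finite feature spaces, Assumption 3 says only that one mechanism lies strictly above another. A non-constant intercept that varies separately from the rest of a logistic mechanism is enough. Assumption 2 permits such an intercept to be unbounded.

**Theorem 1 (Identifiability).** Under Assumptions 1–3, every autonomous selector contains $z^*$. Hence $z^*$ is the unique smallest autonomous selector.

Under invariance, uniqueness has to be assumed (Wu et al., 2025, Assumption 2). Theorem 1 shows that it follows once the baseline varies. Overlap cannot be dropped: if $\mathcal P$ consists of all positive tables, every selector is autonomous.

For other outcomes, the mechanism must vary in more directions.

**Theorem 2 (General outcomes).** Under Assumption 1, every autonomous selector contains $z^*$ in each of the following cases.

**(a) Nonparametric baseline.** The measure $\nu$ is a product of probability measures, and $\{\log p_e\}$ is a compact subset of $L^\infty(\nu)$. There is a set $\mathcal B$ of bounded functions of $y$ which, with the constants, spans a dense subspace of $L^2(\nu_y)$. For every mechanism $g$ and every $b\in\mathcal B$, the conditional proportional to $g(y\mid x^{z^*})e^{tb(y)}$ is also a mechanism for a sequence of nonzero $t\to0$.

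**(b) Linear Gaussian model.** The $p_e$ are nondegenerate Gaussians whose means and covariances form a compact set. The set of parameters of $g_e$ (slopes, intercept and variance) has nonempty interior.

In (a), dependence on a feature is understood up to null sets. The variation condition in (a) holds if $g_e\propto f_e(y\mid x^{z^*})\exp\{\sum_k\xi_{ek}\varphi_k(y)\}$, where the $\varphi_k$ are a bounded basis and the $\xi_{ek}$ range freely over intervals $[-c_k,c_k]$ with $c_k>0$ and $\sum_k c_k\|\varphi_k\|_\infty<\infty$.

In (b), intercept shifts alone would not suffice. Let $y=x^{(1)}+b_e+\varepsilon$ and $x^{(2)}=y-x^{(1)}/2+\varepsilon'$, where $x^{(1)},\varepsilon,\varepsilon'$ are independent centered Gaussians with variances $1,1,\frac14$. Then $y\mid x^{(2)}\sim\mathcal N(x^{(2)},\frac12)$ in every environment, so the child $\{2\}$ is invariant.

### 3.2 Finite-sample results

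Now let all variables be binary, and draw the environments independently from $\Pi$.

**Assumption 4 (Margins).** There is a selector $z^*$ with $|z^*|\le s$ for which the following hold, with positive constants $\omega,\eta,\Delta,\gamma,\alpha,\delta$.

1. The mechanism $g_e$ is independent of the remainder $p_e/g_e$.
2. For every $w$ with $|w|\le2s$ and every $(x^w,y)$, almost surely $p_e(x^w,y)\ge\omega$ and $p_e(y\mid x^w)\ge\eta$. Also, $\log p_e(x^w,y)$ lies in a nonrandom interval of length $\Delta$.
3. For each $j\in z^*$ there are $x,x'$ differing only at $j$ such that $|g_e(1\mid x)-g_e(1\mid x')|\ge\gamma$ almost surely.
4. Two copies $g,g'$ of $g_e$ can be coupled so that, with probability at least $\alpha$, $g'(1\mid x)\ge g(1\mid x)+\delta$ for all $x$.

Let $\mathcal C$ be the class of such laws. Define
$$\kappa=\frac\Delta\delta,\qquad \theta=\frac{4\kappa}{\sqrt\alpha\,\gamma\,\eta^8}.$$

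**Theorem 3 (Uniform recovery).** There is a universal constant $C$ with the following property. Run Algorithm 1 with $\epsilon=\Delta/(10^4\theta^2)$ and $m=e^{-3100\theta^2}$. If
$$n\ge\frac{C\theta^4\,(\theta^2+\log(1/\omega))}{\omega\Delta^2},$$
then
$$\sup_{\Pi\in\mathcal C}P(\hat z\ne z^*)\le(Cd)^{2s}\exp\{-E\,e^{-C\theta^2}\}.$$

Thus $e^{O(\theta^2)}\,s\log(2d)$ environments suffice. The exponential factor is not an artifact of the proof.

**Theorem 4 (Lower bound).** Fix $s\ge1$, and set $\alpha=\frac19$, $\gamma=\frac14$ and $\eta=\omega=5^{-2s-1}$. There are constants $c_s,C_s>0$ such that the following holds for all $d\ge2$, $\Delta\le1$ and $\kappa\ge C_s$. Any procedure that recovers $z^*$ with probability at least $\frac23$ for every $\Pi\in\mathcal C$ needs
$$E\ge e^{c_s\kappa^2}\log d,$$
even if it observes each $p_e$ exactly.

In this regime the minimax number of environments is therefore $\exp\{\Theta(\kappa^2)\}\log d$. The contraction rate of BIP depends on the product $nE$. Here, a larger $n$ cannot compensate for too few environments. Nor can a larger $E$ compensate for too small an $n$.

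**Proposition 1 (No fixed sample size suffices).** For every $n$, there are two hierarchical models with one binary feature, with $z^*=\{1\}$ and $z^*=\emptyset$ respectively, whose supports satisfy Assumptions 1–3 and which give the data the same law for every $E$.

In particular, methods that use two observations per environment (Guo et al., 2023) cannot replace faithfulness by Assumptions 1–3 alone.

Theorem 3 has two further consequences.

**Corollary 1 (Posterior consistency).** Fix $n$ as in Theorem 3, and put any prior on $\mathcal C$. Suppose the true law is in $\mathcal C$, and the prior charges every Kullback–Leibler neighborhood of the true law of one environment's $n$ observations. Then the posterior probability of the true $z^*$ tends to one almost surely as $E\to\infty$.

**Corollary 2 (Graph recovery).** Consider a Bayesian network on $d$ binary variables with in-degree at most $s$. Suppose its conditional probability tables are drawn independently in each environment, have entries in $[\eta_0,1-\eta_0]$, and each satisfy parts 3 and 4 of Assumption 4. Then the directed graph can be recovered with probability at least $1-\beta$ from $C'\log(d/\beta)$ environments of size $C'$, where $C'$ depends only on $s,\eta_0,\alpha,\gamma,\delta$.

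## 4 Discussion and future works

We have shown that causal features can be selected from multi-environment data when no set is invariant. It is enough that the outcome's mechanism varies separately from everything else, subject to overlap and sufficient variation.

The results also bear on how to make BIP fully Bayesian. The convenient choice, a single Dirichlet law on each environment's joint table, satisfies the hierarchical model for every selector and so carries no information about $z^*$. Priors supported on $\mathcal C$ avoid this problem.

The results have limits. The finite-sample theory covers binary variables only. Its constants are far too large for practical tuning, and the bounds match only up to constants in the exponent, for fixed sparsity and margins. We do not know the optimal $n$. Algorithm 1 takes time exponential in $s$. Hidden parents of the outcome are excluded. Finally, the exactly invariant case $\delta=0$ is not covered, and there the theory of Wu et al. (2025) applies instead. A single procedure that adapts to both regimes would be valuable.

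# Supplementary Material

## A Proofs

For a candidate $z$, write $D=z^*\setminus z$ for the causes that it omits.

### A.1 Preliminary lemmas

**Lemma 1 (Anchoring).** Let $z$ and $z^*$ be autonomous. Let $A,B$ map $\mathcal P$ into relatively compact subsets of a Hilbert space, and put $V=A+B$. Suppose that, for all $p,q\in\mathcal P$,
$$A(T_{z^*}(p,q))=A(q),\qquad B(T_{z^*}(p,q))=B(p),\qquad V(T_z(p,q))=V(p).$$
Let $a$ have maximal norm in the closure of $A(\mathcal P)$. Then there are $p_k\in\mathcal P$ with
$$\sup_{q\in\mathcal P}\|A(T_z(p_k,q))-a\|\to0 .$$
If $\mathcal P$ is compact and $A,B$ are continuous, one can take all $p_k$ equal to a single $p_*$.

**Proof.** Let $M=\sup_{p\in\mathcal P}\langle a,B(p)\rangle$. Choose $p_k',p_k''\in\mathcal P$ with $\langle a,B(p_k')\rangle\to M$ and $A(p_k'')\to a$. In the compact case, both sequences can be constant. Put $p_k=T_{z^*}(p_k',p_k'')\in\mathcal P$. Then $\langle a,V(p_k)\rangle\to\|a\|^2+M$.

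For any $q\in\mathcal P$, the density $r=T_z(p_k,q)$ lies in $\mathcal P$. Therefore
$$\langle a,A(r)\rangle=\langle a,V(p_k)\rangle-\langle a,B(r)\rangle\ge\|a\|^2-o(1),$$
uniformly in $q$. Since $\|A(r)\|\le\|a\|$, we get $\|A(r)-a\|^2\le2\|a\|^2-2\langle a,A(r)\rangle\le o(1)$. ∎

**Lemma 2 (Transplants preserve order).** Let $y$ be binary. Let $q_1,q_2$ have the same remainder, with mechanisms satisfying $g_2(1\mid\cdot)\ge g_1(1\mid\cdot)+\delta$. Suppose $q_1(y=0\mid x^z)\ge\eta$ everywhere. For any $p$ and $x^{z^*}$, let $u_i=T_z(p,q_i)(y=1\mid x^{z^*})$. Then
$$\frac{u_2}{1-u_2}\ge\Big(1+\frac{\delta\eta}2\Big)\frac{u_1}{1-u_1}.$$

**Proof.** We have $q_2(x,1)\ge(1+\delta)q_1(x,1)$ and $q_2(x,0)\le q_1(x,0)$. Let $h_i=q_i(y=1\mid x^z)$. Integrating over $x^{-z}$ shows that the odds of $h_2$ are at least $1+\delta$ times those of $h_1$. Hence
$$\frac{h_2}{h_1}\ge\frac{1+\delta}{1+\delta h_1}\ge1+\frac{\delta\eta}2,\qquad\frac{1-h_2}{1-h_1}\le1 .$$
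These are the ratios $T_z(p,q_2)/T_z(p,q_1)$ at $y=1$ and $y=0$. Integrating over $x^{-z^*}$ gives the claim. ∎

### A.2 Proof of Theorem 1

Suppose $z$ is autonomous and $j\in D$. Choose $x,x'$, differing only at $j$, at which some mechanism takes different values. For $r\in\mathcal P$ and $y\in\{0,1\}$, define
$$V_y(r)=\log\frac{r(x,y)}{r(x',y)},\qquad A_y(r)=\log\frac{r(y\mid x^{z^*})}{r(y\mid x'^{z^*})},\qquad B=V-A .$$

**Step 1: an anchor.** Assumption 2 and its integrated versions give $|V_y|\le\log K$ and $|A_y|\le2\log K$. The vector $A$ depends only on the mechanism, and $B$ only on the remainder. The map $T_z$ multiplies its first argument by a function of $(x^z,y)$, which is the same at $x$ and $x'$. So $T_z$ preserves $V$. Lemma 1 applies in $\mathbb R^2$ and gives $a$ and $p_k$. By the choice of $x,x'$, we have $a\ne0$.

**Step 2: two transplants.** Let $q_1=p_{e_1}$ and $q_2=T_{z^*}(p_{e_1},p_{e_2})\in\mathcal P$. Put $r_{ki}=T_z(p_k,q_i)$ and $u_{ki}=r_{ki}(y=1\mid x^{z^*})$. We have
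$$r_{k1}(x^{z^*},y)=\int p_k(x^z)\,q_1(y\mid x^z)\,p_k(x^D\mid x^z,y)\,d\nu(x^{z\setminus z^*}).$$

By Assumption 2, the density $p_k(\cdot\mid x^z,y)$ of $x^D$ varies by a factor of at most $K$. It is therefore within a factor $K$ of the uniform density, and its values at $y=0$ and $y=1$ are within a factor $K^2$ of each other. By Assumption 3, $q_1(y\mid x^z)\in[\delta,1-\delta]$. So the odds of $u_{k1}$ lie in $[\delta/K^2,K^2/\delta]$.

By Lemma 2, the odds of $u_{k2}$ are at least $1+\delta^2/2$ times those of $u_{k1}$. Along a subsequence, $u_{k1}\to u_1\in(0,1)$ and $u_{k2}\to u_2>u_1$.

**Step 3: a contradiction.** For any density $r$, with $u=r(y=1\mid x^{z^*})$,
$$u\,e^{-A_1(r)}+(1-u)\,e^{-A_0(r)}=r(1\mid x'^{z^*})+r(0\mid x'^{z^*})=1.\tag{1}$$
By Lemma 1, $A(r_{ki})\to a$ for $i=1,2$. So the affine function $u\mapsto ue^{-a_1}+(1-u)e^{-a_0}$ equals one at both $u_1$ and $u_2$. It is therefore identically one, which forces $a=0$. This contradicts Step 1. ∎

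### A.3 Proof of Theorem 2

Suppose $z$ is autonomous and $D\neq\emptyset$.

**Step 1: an anchor.** Let $JF=F-\int F\,d\nu_D$, an operator on $L^2(\nu)$. In case (b), we take $\nu$ to be standard Gaussian in this definition, and keep Lebesgue densities. Then $JF=0$ exactly when $F$ does not depend on $x^D$. Put
$$V(r)=J\log r,\qquad A(r)=J\log r(y\mid x^{z^*}),\qquad B=V-A .$$
The hypotheses of Lemma 1 hold as in the previous proof, now in the compact case. Assumption 1 gives $a\ne0$. So there is $p_*\in\mathcal P$ with
$$A(T_z(p_*,q))=a\quad\text{for all }q\in\mathcal P.\tag{2}$$
Taking $q=p_*$ shows that the mechanism $g_*$ of $p_*$ depends on $x^D$.

**Step 2: linearization.** All expectations and inner products are now under $p_*$. For a selector $v$, let
$$\mathsf P_vf=\mathbb E[f\mid y,x^v]-\mathbb E[f\mid x^v].$$
This is an orthogonal projection in $L^2(p_*)$. If a smooth path of densities through $p_*$ has score $f$, then its conditional of $y$ given $x^v$ has score $\mathsf P_vf$.

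Let $g_t$ be a path of conditionals through $g_*$ with score $f$, and let $q_t=p_*g_t/g_*$. Then $T_z(p_*,q_t)$ has score $\mathsf P_zf$. Its conditional given $x^{z^*}$ has score $\mathsf P_{z^*}\mathsf P_zf$. Hence, if (2) holds for $q=q_t$ along a sequence of nonzero $t\to0$, then
$$\mathsf P_{z^*}\mathsf P_zf\ \text{ does not depend on }x^D.\tag{3}$$
Differentiation under the integrals is justified by boundedness in case (a), and by the smooth Gaussian parametrization in case (b).

**Step 3: case (a).** Let $z_0=z\cap z^*$. Tilting $g_*$ by $b\in\mathcal B$ has score $\mathsf P_{z^*}b$, and the resulting $q_t$ lie in $\mathcal P$ by autonomy of $z^*$. So (3) shows that
$$Mb:=\mathsf P_{z^*}\mathsf P_z\mathsf P_{z^*}b$$
is a function of $(y,x^{z_0})$. The norms of $L^2(p_*)$ and $L^2(\nu)$ are equivalent, so this extends to every square-integrable $b(y)$. The operator $M$ commutes with multiplication by bounded functions of $x^{z_0}$. The conclusion therefore extends to every $b\in L^2(y,x^{z_0})$.

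Define closed subspaces $H'\subseteq H$ of $L^2(y,x^{z_0})$ by
$$H=\{b:\mathbb E[b\mid x^{z_0}]=0\},\qquad H'=\{b:\mathbb E[b\mid x^{z^*}]=0\}.$$
We have shown that $MH\subseteq H'$. Let $b\in H$ be orthogonal to $H'$. Then
$$\|\mathsf P_z\mathsf P_{z^*}b\|^2=\langle b,Mb\rangle=0 .$$
With $\phi=\mathbb E[b\mid x^{z^*}]$, this says that $b-\mathbb E[\phi\mid y,x^z]$ does not depend on $y$.

Fix $x^{z_0}$ outside a null set. Since $g_*$ is bounded, $\phi$ is bounded as a function of $x^D$. Since $g_*\ge\rho$ for some $\rho\in(0,1)$, the essential oscillations satisfy
$$\operatorname{osc}_y b\le\operatorname{osc}_{x^D}\phi\le(1-\rho)\operatorname{osc}_yb .$$
The first inequality shows that $\operatorname{osc}_yb$ is finite, so it is zero. As $b\in H$, we get $b=0$.

Thus $H=H'$. Applying this to $b(y)-\mathbb E[b\mid x^{z_0}]$ gives $\mathbb E[b\mid x^{z^*}]=\mathbb E[b\mid x^{z_0}]$ for all bounded $b(y)$. So $g_*$ does not depend on $x^D$, which contradicts Step 1.

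**Step 4: case (b).** For a linear Gaussian conditional $g$, the map $g\mapsto A(T_z(p_*,p_*g/g_*))$ is real-analytic on the connected parameter space. By (2), it is constant on a nonempty open set, and hence everywhere. So (3) holds for every score $f$ of the linear Gaussian family at $g_*$.

Center all variables. Let $\varepsilon$ and $\zeta$ be the residuals of $y$ given $x^{z^*}$ and given $x^z$, under $p_*$. The scores at $g_*$ form the space
$$\mathcal S=\{\varepsilon\,\ell(x^{z^*})+c\,(\varepsilon^2-\operatorname{Var}\varepsilon):\ \ell\text{ affine},\ c\in\mathbb R\}.$$
Transplants of Gaussians are Gaussian. So for $f\in\mathcal S$, the function $\mathsf P_{z^*}\mathsf P_zf$ is again in $\mathcal S$. Write it as $\varepsilon(\ell+c\varepsilon)-c\operatorname{Var}\varepsilon$.

By (3), this polynomial has degree zero in $x^D$. But $\varepsilon$ has degree one in $x^D$, by Step 1. Hence $\ell+c\varepsilon=0$, and so $c=0$ and $\ell=0$. It follows that $\|\mathsf P_zf\|^2=\langle f,\mathsf P_{z^*}\mathsf P_zf\rangle=0$. Thus $\mathcal S$ is orthogonal to the range of $\mathsf P_z$.

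The space $\mathcal S$ contains $\varepsilon$ and $\varepsilon(y-\varepsilon)$. The range of $\mathsf P_z$ contains $\zeta$ and $\zeta(y-\zeta)$. Therefore $\mathbb E[\varepsilon\zeta]=0$, and Isserlis' formula gives
$$0=\mathbb E[\varepsilon(y-\varepsilon)\,\zeta(y-\zeta)]=\mathbb E[\varepsilon(y-\zeta)]\;\mathbb E[(y-\varepsilon)\zeta]=\operatorname{Var}\varepsilon\cdot\operatorname{Var}\zeta>0 .$$
This is a contradiction. ∎

### A.4 Proof of Theorem 3

We replace the extreme point of Lemma 1 by an exponential tilt, whose cost can be bounded. Put
$$\sigma=\frac{\sqrt\alpha\,\delta\,\eta^7}4,\qquad R=\frac{500\,\theta^2}\Delta .$$
Then $\theta=\Delta/(\gamma\eta\sigma)$ and $\epsilon=1/(20R)$.

By part 2 of Assumption 4, the logit of $g_e(1\mid x)$ lies in an interval of length $2\Delta$. So $g_e(1\mid x)$ lies in an interval of length $\Delta/2$. Hence $\delta\le\Delta/2$, and it follows that $\theta\ge1$ and $\epsilon\le\min\{\sigma/100,\Delta,1\}$.

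For a candidate $z$ and a probe, let $Q$ be the law of $W(p)$ and $Q^z$ the law of $W(T_z(p,q))$, where $p,q\sim\Pi$ are independent. If $z=z^*$, then $Q^z=Q$ for every probe.

In Steps 1–3, let $|z|\le s$ and $j\in z^*\setminus z$. Use the probe with $v=z^*$, this $j$, and the configuration $x$ from part 3 of Assumption 4, extended arbitrarily to $w$. Write $W=(V,u)$ with $V\in\mathbb R^2$. As before, $V(T_z(p,q))=V(p)$.

**Step 1: transplanting spreads out $u$.** Take the coupling $(g,g')$ from part 4 and one independent remainder. This gives $q_1,q_2$, each with law $\Pi$. Fix $p$, and let $u_i=u(T_z(p,q_i))$.

Given $x^w$, the odds of $y$ under $T_z(p,q_i)$ are a product of three odds or inverse odds, each at least $\eta/(1-\eta)$. So $u_i\in[\eta^3,1-\eta^3]$. With probability at least $\alpha$, Lemma 2 gives
$$u_2-u_1\ge\tfrac{\delta\eta}2\,u_1(1-u_2)\ge\tfrac{\delta\eta^7}2 .$$
Therefore, for almost every $p$ and every constant $u_0$,
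$$\mathbb E_q\big(u(T_z(p,q))-u_0\big)^2\ge\tfrac14\,\mathbb E(u_2-u_1)^2\ge\sigma^2.\tag{4}$$

**Step 2: a tilt concentrates $u$.** Under $\Pi$, write $V=A+B$, where $A_y=\log\{g(y\mid x)/g(y\mid x')\}$. The vector $B$ depends only on the remainder, so it is independent of $g$. Each $A_y$ lies in an interval of length $4\Delta$.

Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda\cdot A}$. Each partial derivative of $\Lambda$ also lies in an interval of length $4\Delta$. Hence
$$\int_{[0,R]^2}\operatorname{tr}\nabla^2\Lambda(\lambda)\,d\lambda\le8\Delta R .$$
Fix $\lambda\in[0,R]^2$ with $\operatorname{tr}\nabla^2\Lambda(\lambda)\le8\Delta/R$. Let $\Pi_\lambda$ have density $e^{\lambda\cdot V}/Z$ with respect to $\Pi$, where $Z=\mathbb Ee^{\lambda\cdot V}$. By independence, the covariance of $A$ under $\Pi_\lambda$ is $\nabla^2\Lambda(\lambda)$.

Next we show that $A$ controls $u$. Subtracting identity (1) for two mechanisms, with values $(u,A)$ and $(\tilde u,\tilde A)$, gives
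$$(u-\tilde u)(e^{-A_1}-e^{-A_0})=\tilde u\,(e^{-\tilde A_1}-e^{-A_1})+(1-\tilde u)(e^{-\tilde A_0}-e^{-A_0}).$$
Here
$$|e^{-A_1}-e^{-A_0}|=\frac{|g(1\mid x')-u|}{u(1-u)}\ge4\gamma,$$
and all the exponentials are at most $1/\eta$. So $|u-\tilde u|\le\|A-\tilde A\|/(4\gamma\eta)$. Applying this to two independent draws from $\Pi_\lambda$ yields
$$\operatorname{Var}_{\Pi_\lambda}(u)\le\frac{8\Delta/R}{16\gamma^2\eta^2}=\frac{\sigma^2}{1000}.\tag{5}$$

**Step 3: a cube detects the difference.** Let $u_0=\mathbb E_{\Pi_\lambda}u$. For $c=(c_V,c_u)\in\mathbb R^3$, define
$$F(c)=e^{\lambda\cdot c_V}(c_u-u_0)^2/Z .$$
By (4) and (5), $\int F\,dQ^z\ge\sigma^2$ and $\int F\,dQ\le\sigma^2/1000$.

The function $F$ is a product of nonnegative convex functions of separate coordinates. So its average over a cube is at least its value at the center, and
$$\int F(c)\,Q^z(I(c,\epsilon))\,dc\ge8\epsilon^3\sigma^2.\tag{6}$$
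Since $e^{10\epsilon R}<2$ and $\epsilon\le\sigma/100$, we also have
$$\int F(c)\,Q(I(c,5\epsilon))\,dc\le(10\epsilon)^3\cdot2\Big(\frac{\sigma^2}{1000}+\frac{25\epsilon^2}3\Big)\le4\epsilon^3\sigma^2.\tag{7}$$

We now bound the region where the integrand of (6) is nonzero. Each $V_y$ lies in an interval of length $2\Delta$. A transplant multiplies each cell by a factor in $[e^{-2\Delta},e^{2\Delta}]$, so it moves $u$ by at most $\Delta$. Thus $|u-u_0|\le3\Delta/2$ under $Q^z$.

The integrand of (6) therefore vanishes outside a box $\Omega$ of volume at most $(4\Delta)^2\cdot6\Delta$. On this box, $F\le9\Delta^2e^{6R\Delta}$. So $\int_\Omega F\le864\Delta^5e^{3000\theta^2}$. Subtracting (7) from (6) shows that, for some $c$,
$$Q^z(I(c,\epsilon))-Q(I(c,5\epsilon))\ge\frac{4\epsilon^3\sigma^2}{864\Delta^5}\,e^{-3000\theta^2}\ge\frac{e^{-3000\theta^2}}{216\cdot10^{12}\,\theta^8}\ge m.\tag{8}$$
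The second inequality uses $\sigma\ge\Delta/\theta$.

**Step 4: estimating the tables.** Consider any candidate and probe. Suppose all cells of the empirical tables involved are within a factor $e^{\epsilon/6}$ of the truth. Then the estimated $W$, with or without the transplant, is within $\epsilon$ of its target in each coordinate.

A table has at most $1/\omega$ cells. By the Chernoff bound, one empirical table fails this condition with probability at most $(2/\omega)e^{-c_1n\omega\epsilon^2}$, for a universal $c_1>0$. Under the stated bound on $n$, this is at most $m/100$.

Let $\bar\Gamma$ be the statistic $\Gamma$ with its two empirical frequencies replaced by their expectations. If $z=z^*$, then passing through the cube $I(c,3\epsilon)$ and using $Q^z=Q$ gives $\bar\Gamma\le0.03m$. If $z\not\supseteq z^*$, then (8) gives $\bar\Gamma\ge0.97m$ for the probe chosen above.

**Step 5: sampling the environments.** The $N$ pairs of environments are independent, and cubes in $\mathbb R^3$ have bounded VC dimension. By the Vapnik–Chervonenkis and bounded-differences inequalities, both empirical frequencies are within $m/5$ of their expectations for all $c$, except with probability $C_2e^{-c_2Nm^2}$. Here $C_2,c_2>0$ are universal.

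There are at most $s4^s(d+1)^{2s}$ pairs of a candidate and a probe. Outside the union of their failure events, $z^*$ is accepted and every $z\not\supseteq z^*$ is rejected. The smallest accepted selector is then $z^*$. The union bound gives the stated probability. ∎

### A.5 Proof of Theorem 4

Put $t=\Delta/(10(2s+1))$, $\tau=t/10$ and $a=(72\delta)^{-2}$. Then $t\le1/30$, and $a\ge1$ if $C_s$ is large.

Consider a $2\times2$ table on $(x^{(j)},y)$ with a Dirichlet law, with parameter $3a$ on the diagonal cells and $a$ on the others. Its three *forward* parameters are
$$P(x^{(j)}=1),\qquad P(y=0\mid x^{(j)}=0),\qquad P(y=1\mid x^{(j)}=1).$$
They are independent, with laws $\mathrm{Beta}(4a,4a)$, $\mathrm{Beta}(3a,a)$ and $\mathrm{Beta}(3a,a)$. The same holds for its *backward* parameters, in which $x^{(j)}$ and $y$ exchange roles.

Let $G_j$ be the event that the forward parameters are within $\tau$ of $(\frac12,\frac34,\frac34)$. A $\mathrm{Beta}(a_1,a_2)$ variable deviates from its mean by more than $\tau$ with probability at most $2e^{-2(a_1+a_2+1)\tau^2}$ (Marchal and Arbel, 2017). So $G_j$ fails under the Dirichlet law with probability at most
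$$\xi=6e^{-8a\tau^2}=6e^{-c_s'\kappa^2},$$
where $c_s'>0$ depends only on $s$. Take $C_s$ large enough that $\xi\le\frac12$.

On $G_j$, each cell is within $2\tau$ of $\frac38$ or $\frac18$. It follows that the backward parameters are within $5\tau<t$ of $(\frac12,\frac34,\frac34)$.

**Step 1: the hypotheses.** Define a reference law $\Pi_0$ as follows. The features are conditionally independent given $y$. Draw $P(y=1)\sim\mathrm{Beta}(4a,4a)$. Independently, for each $k$ and $y$, draw $P(x^{(k)}=y\mid y)$ from $\mathrm{Beta}(3a,a)$ conditioned to lie within $t$ of $\frac34$.

Under $\Pi_0$, the table of $(x^{(j)},y)$ is Dirichlet conditioned on an event that contains $G_j$. Hence $\Pi_0(G_j)\ge1-\xi$. For $j=1,\dots,d$, let $\Pi_j=\Pi_0(\cdot\mid G_j)$.

**Step 2: $\Pi_j\in\mathcal C$ with $z^*=\{j\}$.** We check the four parts of Assumption 4.

1. Under $\Pi_j$, the table of $(x^{(j)},y)$ is Dirichlet conditioned on $G_j$. This is a product event in the forward parameters, so they remain independent. They are also independent of the conditionals of the other features. Hence the mechanism is independent of the remainder.

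2. Each cell $p(x^w,y)$ with $|w|\le2s$ is a product of at most $2s+1$ factors. Each factor is within $t$ of a fixed value in $\{\frac14,\frac12,\frac34\}$. So each factor is at least $\frac15$, and its logarithm lies in an interval of length $10t$.

3. We have $g(1\mid1)-g(1\mid0)\ge\frac12-2\tau\ge\frac14$.

4. A log-concave density on the line is bounded by its inverse standard deviation (Lovász and Vempala, 2007). So the $\mathrm{Beta}(3a,a)$ density is at most $6\sqrt a$, and at most $12\sqrt a$ after conditioning. Let $g,g'$ be independent copies of the mechanism. For each value of $x^{(j)}$, they differ by less than $\delta$ with probability at most $24\delta\sqrt a=\frac13$. By symmetry, $g'\ge g+\delta$ there with probability at least $\frac13$. The two values of $x^{(j)}$ are independent, which gives $\alpha=\frac19$.

**Step 3: the bound.** As measures, $\Pi_j^{\otimes E}\le(1-\xi)^{-E}\,\Pi_0^{\otimes E}$. The events $\{\hat z=\{j\}\}$ are disjoint. Summing the success probabilities over $j$ gives
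$$\tfrac23d\le(1-\xi)^{-E}\le e^{2\xi E}.$$
Hence $E\ge\frac1{12}e^{c_s'\kappa^2}\log(2d/3)$. Taking $c_s=c_s'/2$ and enlarging $C_s$ completes the proof. ∎

### A.6 Proofs of Proposition 1 and the corollaries

**Proof of Proposition 1.** Take the Dirichlet law of Section A.5 with $a=1$. Replace the law of each forward parameter, independently, by its $(n+1)$-point Gauss quadrature rule. This is a probability measure on $n+1$ points of $(0,1)$ that has the same first $2n+1$ moments.

The probability of $n$ observations is a polynomial of degree at most $n$ in each parameter. Its expectation is therefore unchanged. The resulting model has $z^*=\{1\}$. Its support is a finite product set with at least two values of each parameter, so Assumptions 1–3 hold.

The same construction with the backward parameters gives a model with $z^*=\emptyset$. In both models, each environment's data have the law induced by the Dirichlet. ∎

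**Proof of Corollary 1.** Schwartz's theorem (1965) states that, for i.i.d. data, the posterior mass of a set tends to zero almost surely under two conditions. The prior must charge every Kullback–Leibler neighborhood of the truth. There must also be tests of the truth against the set whose two error probabilities decay exponentially, uniformly over the set.

Treat each environment's $n$ observations as one data point. By Theorem 3, rejecting when $\hat z$ differs from the true selector gives such tests against the laws in $\mathcal C$ that have any other selector. ∎

**Proof of Corollary 2.** Conditioning in topological order shows that every cell of a table on $k$ variables is at least $\eta_0^k$. So Assumption 4 holds with each variable in turn as the outcome, with its parents as $z^*$, and with $\omega=\eta=\eta_0^{2s+1}$ and $\Delta=\log(1/\omega)$. Apply Theorem 3 to each variable and take a union bound. ∎
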